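# Testing for a Common Graph from Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that infer several graphs from stationary signals take for granted that the data call for more than one graph. We ask how many signals are needed to check this. Given $n$ Gaussian signals from each of $K$ processes on $N$ nodes, the task is to decide whether the covariances are polynomials of a single unknown graph shift, or lie at Frobenius distance at least $\epsilon$ from every such family. For fixed $K$, we show that the sample complexity is $N^{3/2}/\epsilon^2$ up to one logarithmic factor, whereas estimating the covariances takes order $N^2/\epsilon^2$ signals. The upper bound is attained by a polynomial-time test. When $\epsilon^2$ is proportional to $N$, the complexity is exactly of order $\sqrt N$. We also treat the case in which a misfit $\epsilon_0\le\epsilon/2$ must be accepted. For $\epsilon^2\le\sqrt N/32$, the complexity is then $N^{3/2}/\epsilon^2+N^2\epsilon_0^2/\epsilon^4$ up to logarithmic factors. Thus detecting that one graph is not enough is much cheaper than estimation, while measuring the misfit is not.

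## I. Introduction

A network that cannot be observed directly can often be reconstructed from signals on its nodes. A flexible model for this purpose is graph stationarity, under which the covariance of the signals is an unknown polynomial of a matrix representing the graph [2]–[4].

Navarro, Wang, Marques, Uhler, and Segarra [1] extended this approach to $K$ collections of signals, each stationary on its own graph, and recovered the graphs jointly by assuming that they are close. Their formulation raises an earlier question. Two collections can have very different covariances and still come from one graph, because the polynomials may differ. How many signals does it take to establish that the graph itself has changed?

The direct approach is to estimate every covariance and then search for a graph that fits all of them. We show that this wastes a factor of about $\sqrt N$ in the number of signals, and that no method saves more. We then determine how the saving disappears when an approximate fit has to be accepted.

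**Related work.** A common graph exists exactly when the covariances commute, which is Flury's hypothesis of common principal components [5]. Xu, Düker, and Matteson [6] test it in fixed dimension, normalizing a commutator by its estimated covariance. The closest high-dimensional work is that of Tsukuda and Matsuura [7]. They use an unweighted split-sample commutator statistic and prove consistency, under asymptotic conditions on the covariances, when $n\asymp N^\delta$ with $1/2<\delta<1$. Our statistic combines their sample splitting with a regularized form of the normalization in [6]. To our knowledge, the minimax complexity of the problem had not been determined.

For comparison, testing whether a covariance is the identity has rate $N/\epsilon^2$ [8]. The cost of tolerance for discrete distributions was found in [9]. Our lower bounds use moment matching, a classical method [10] recently applied to unitarily invariant quantum problems [11]. The device of applying a Poincaré inequality once per matched moment comes from Fathi [12].

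We also need the fact that matrices with small commutators are near commuting ones in Frobenius norm. Estimates of this kind appear in [13]–[15]. We use one only as a tool, and prove the required form in the appendix to keep the paper self-contained.

**Contributions.** We establish three results.

i) A polynomial-time test succeeds with $O(K^{5/4}N^{3/2}\epsilon^{-2}\log N)$ signals per process, without assumptions on eigenvalue gaps (Theorem 1).

ii) Every test needs $\Omega(N^{3/2}\epsilon^{-2})$ signals per process (Theorem 2).

iii) For fixed $K$, we determine the cost of tolerating a misfit up to logarithmic factors (Theorem 3).

**Paper outline.** Section II states the problem. Sections III, IV, and V prove the three theorems, and Section VI concludes. Four technical claims are proved in the appendix.

**Notation.** Bold letters denote tuples of real matrices, such as $\mathbf A=(A_1,\dots,A_K)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise inner product and Euclidean norm of vectors, matrices, tuples, and tensors. The operator norm is $\|\cdot\|_{\rm op}$, and $|\mathbf A|_\infty=\max_k\|A_k\|_{\rm op}$. We write $[A,B]=AB-BA$. Positive constants $c,c'$ are absolute, $c_K,c_K'$ depend only on $K$, and their values may change between statements.

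### A. Fundamentals of stationarity on a common graph

A graph shift operator (GSO) is a real symmetric $N\times N$ matrix $S$ whose off-diagonal support is the edge set of a weighted graph. A process is stationary in $S$ if its covariance is a polynomial of $S$.

Polynomials of one GSO commute. Conversely, commuting symmetric matrices share an orthonormal eigenbasis, and by interpolation they are polynomials of any $S$ with that eigenbasis and distinct eigenvalues. The misfit of the best single-graph model is therefore

$$d(\mathbf A):=\min\{\|\mathbf A-\mathbf D\|:\ D_1,\dots,D_K\text{ are symmetric and commute}\}.$$

The function $d$ is 1-Lipschitz. A minimizer consists of the diagonal parts of the $A_k$ in some orthonormal basis.

## II. Problem statement

For each $k=1,\dots,K$ we observe $n$ signals with law $\mathcal N(0,C_k)$. All signals are independent, and we fix the scale by assuming $0\preceq C_k\preceq I$.

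**Problem 1.** *Given $0\le\epsilon_0<\epsilon$, accept if $d(\mathbf C)\le\epsilon_0$ and reject if $d(\mathbf C)\ge\epsilon$, with error probability at most $1/3$ in each case.*

Let $n^*(\epsilon_0,\epsilon)$ be the smallest $n$ for which this is possible. Two aspects of the formulation deserve comment.

**Admissible graphs.** We assume neither sparsity, nor a zero diagonal, nor a bound on the degrees of the polynomials. A rejection therefore rules out all undirected graphs at once. Laplacian shifts are discussed at the end of Section IV.

**Similarity among graphs.** Suppose that $C_k=h_k(S_k)$ for 1-Lipschitz functions $h_k:\mathbb R\to\mathbb R$. Such functions are also 1-Lipschitz on symmetric matrices in Frobenius norm, so $d(\mathbf C)^2\le\min_S\sum_k\|S_k-S\|^2$. For these filters, a rejection with $\epsilon_0>0$ refutes a quantitative form of the closeness assumption in [1].

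## III. Efficient test and detection guarantees

For tuples of symmetric matrices, define the commutator map and its derivative by

$$\Gamma(\mathbf A)=([A_k,A_l])_{k<l},\qquad \mathcal J_{\mathbf A}\mathbf X=([A_k,X_l]+[X_k,A_l])_{k<l}.$$

Both take values in tuples of skew-symmetric matrices. Expanding gives

$$\Gamma(\mathbf A+\mathbf X)=\Gamma(\mathbf A)+\mathcal J_{\mathbf A}\mathbf X+\Gamma(\mathbf X),\qquad \Gamma(\mathbf X)=\tfrac12\mathcal J_{\mathbf X}\mathbf X. \tag{1}$$

Since $\|[A,X]\|\le2\|A\|_{\rm op}\|X\|$, we also have

$$\|\mathcal J_{\mathbf A}\|_{\rm op}^2\le 8\sum_k\|A_k\|_{\rm op}^2. \tag{2}$$

Split each collection into three batches of $m=\lfloor n/3\rfloor$ signals. Let $\hat{\mathbf C}'$ and $\hat{\mathbf C}''$ be the sample covariances of the last two batches. Let $\tilde{\mathbf C}$ be the sample covariances of the first batch if $m\ge N$, and zero otherwise.

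There is an absolute $c_0\ge1$ with $\mathbb E\|\tilde C_k-C_k\|_{\rm op}^2\le c_0N/m$. This is trivial for $m<N$, and for $m\ge N$ it follows by integrating the tail bound in [18, Thm. 4.6.1]. Put

$$\lambda=384c_0KN/m,\qquad \nu=9\sqrt K\,N/m.$$

By Markov's inequality, with probability at least $11/12$,

$$32\sum_k\|\tilde C_k-C_k\|_{\rm op}^2\le\lambda. \tag{3}$$

The statistic depends on two symmetric tuples computed from the first batch, a reference $\mathbf P$ and an offset $\mathbf R$. It is

$$T=\big\langle\Gamma(\hat{\mathbf C}'-\mathbf R),\ \mathcal W\,\Gamma(\hat{\mathbf C}''-\mathbf R)\big\rangle,\qquad \mathcal W=(\lambda I+\mathcal J_{\mathbf P}\mathcal J_{\mathbf P}^*)^{-1}. \tag{4}$$

Evaluating $T$ requires solving one linear system of size $\binom K2\binom N2$. The offset is needed only in Section V.

**Theorem 1.** *Let $N,K\ge2$ and $0<\epsilon^2\le KN$. Take $\mathbf P=\tilde{\mathbf C}$ and $\mathbf R=\mathbf 0$, and reject when $T\ge8\nu$. There is an absolute $c$ such that this test solves Problem 1 with $\epsilon_0=0$ whenever*

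$$n\ge c\,\frac{K^{5/4}N^{3/2}}{\epsilon^2}\,\Lambda,\qquad \Lambda=1+\ln\min\{N,\,KN/\epsilon^2\}.$$

*Proof.* We begin with general $\mathbf P$ and $\mathbf R$. Condition on the first batch, put $\mathbf A=\mathbf C-\mathbf R$, and suppose that

$$8\sum_k\|A_k-P_k\|_{\rm op}^2\le\lambda. \tag{5}$$

We have $\|\mathcal W^{1/2}\mathcal J_{\mathbf P}\|_{\rm op}\le1$ and $\|\mathcal W\|_{\rm op}\le1/\lambda$. Together with (2), these give

$$\|\mathcal J_{\mathbf A-\mathbf P}\|_{\rm op}\le\sqrt\lambda,\qquad \|\mathcal W^{1/2}\mathcal J_{\mathbf A}\|_{\rm op}\le2. \tag{6}$$

The statistic estimates $G:=\langle\Gamma(\mathbf A),\mathcal W\Gamma(\mathbf A)\rangle$. We use the following two claims.

**Claim 1.** *Under (5), $|T-G|<G/2+8\nu$ with conditional probability at least $3/4$.*

**Claim 2.** *For every symmetric tuple $\mathbf A$ and every integer $1\le r\le N$,*

$$d(\mathbf A)^2\le\Big(1+2\ln\frac Nr\Big)\sqrt{2KN}\,\|\Gamma(\mathbf A)\|+2(r-1)\sum_k\|A_k\|_{\rm op}^2.$$

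Claim 2 concerns unweighted commutators, whereas $G$ is weighted. A regularized Newton step connects the two. Define

$$\mathbf Y=\mathcal W\Gamma(\mathbf A),\qquad \mathbf X=-\mathcal J_{\mathbf P}^*\mathbf Y. \tag{7}$$

Then $\Gamma(\mathbf A)=\lambda\mathbf Y-\mathcal J_{\mathbf P}\mathbf X$, and hence $G=\lambda\|\mathbf Y\|^2+\|\mathbf X\|^2$. By (1),

$$\Gamma(\mathbf A+\mathbf X)=\lambda\mathbf Y+\mathcal J_{\mathbf A-\mathbf P}\mathbf X+\Gamma(\mathbf X).$$

Using (6), we obtain

$$\|\mathbf X\|^2\le G,\qquad \|\Gamma(\mathbf A+\mathbf X)\|\le\sqrt{2\lambda G}+\|\Gamma(\mathbf X)\|. \tag{8}$$

Now take $\mathbf P=\tilde{\mathbf C}$ and $\mathbf R=\mathbf 0$, so that (3) implies (5). With probability at least $2/3$, both (3) and the conclusion of Claim 1 hold. On this event the test accepts if $G=0$ and rejects if $G\ge32\nu$. Since $d(\mathbf C)=0$ gives $G=0$, it remains to show that $G<32\nu$ implies $d(\mathbf C)<\epsilon$.

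Suppose that $G<32\nu$. By (1) and (2), $\|\Gamma(\mathbf X)\|\le\sqrt2\|\mathbf X\|^2$, so (8) yields

$$\|\Gamma(\mathbf C+\mathbf X)\|\le c'K^{3/4}N/m.$$

If $m<N$ then $\mathbf X=\mathbf 0$, and otherwise $\|\mathbf X\|^2\le288\sqrt K$. In both cases $\sum_k\|C_k+X_k\|_{\rm op}^2\le600K$.

Apply Claim 2 to $\mathbf C+\mathbf X$ with $r=1+\lfloor\epsilon^2/(4800K)\rfloor\le N$. Since $N/r\le\min\{N,4800KN/\epsilon^2\}$, there is an absolute $c''$ such that

$$d(\mathbf C)^2\le2\|\mathbf X\|^2+2d(\mathbf C+\mathbf X)^2\le c''\frac{K^{5/4}N^{3/2}\Lambda}{m}+\frac{\epsilon^2}2.$$

This is less than $\epsilon^2$ when $c$ is large enough. ∎

The weight $\mathcal W$ discounts the directions in which sampling errors create large commutators. In these same directions a small perturbation can cancel a commutator, so discounting them loses little information about $d$. Without the weight, the same argument would require about $N^2/\epsilon^4$ signals for $\epsilon\le1$.

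## IV. Lower bound on the sample complexity

The next result shows that the exponent $3/2$ cannot be improved, even with unlimited computation.

**Theorem 2.** *There is an absolute $c>0$ such that, for $N\ge5$, $K\ge2$, and $0<\epsilon^2\le N/32$,*

$$n^*(0,\epsilon)\ge c\,N^{3/2}/\epsilon^2.$$

*Proof.* We first establish two lemmas, which are used again in Section V. Given a symmetric pair $\mathbf A=(A_1,A_2)$ with $|\mathbf A|_\infty\le1/2$, draw $U$ uniformly from $O(N)$ and set

$$C_k=\tfrac12(I+UA_kU^\top)\quad(k=1,2),\qquad C_k=\tfrac12I\quad(k>2). \tag{9}$$

Then $d(\mathbf C)=d(\mathbf A)/2$ for every $U$. Let $\mathbb P_{\mathbf A}$ be the law of all the signals, averaged over $U$. A *word* is a product of factors $A_1$ and $A_2$.

**Lemma 1.** *Let $N\ge5$, $q\ge2$, and $0<\theta\le1/2$. Let $\mathbf A(t)$ be a continuously differentiable path of symmetric pairs, of Euclidean length $\mathcal L$, with $|\mathbf A(t)|_\infty\le\theta$. Suppose that the last rows vanish and that every word of length less than $q$ has constant trace along the path. Then the total variation distance between the laws at its endpoints is at most*

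$$\frac{\mathcal L\sqrt N}{8\theta}\left(\frac{256\,q^2n\theta^2}{N}\right)^{q/2}.$$

*Proof.* Fix an event. Let $f(\mathbf a)$ be its probability when $C_k=(I+a_k)/2$ for $k=1,2$ and $C_k=I/2$ otherwise. The function $f$ is smooth on $|\mathbf a|_\infty<1$. We first show that

$$\|\nabla^qf(\mathbf a)\|\le\sqrt{(2q)!}\;n^{q/2}\qquad\text{for }|\mathbf a|_\infty\le1/2. \tag{10}$$

Integrate out the collections with $k>2$. Whiten the remaining signals using the covariances at $\mathbf a$, and stack them into one vector. The event becomes a function $\varphi$ of this vector with values in $[0,1]$.

Replacing $\mathbf a$ by $\mathbf a+\mathbf h$ changes the covariance of the vector from $I$ to $I+\Theta$. Here $\Theta$ is block diagonal, with $n$ copies of each $\frac12C_k^{-1/2}h_kC_k^{-1/2}$. Since $C_k\succeq I/4$, the linear map $\mathbf h\mapsto\Theta$ has norm at most $2\sqrt n$.

By the heat equation for the Gaussian density, the $q$th derivative of the probability at $\Theta=0$ is the form

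$$(\Theta_1,\dots,\Theta_q)\mapsto2^{-q}\big\langle\mathbb E[\varphi(\xi)\,\mathrm{He}_{2q}(\xi)],\ \Theta_1\otimes\dots\otimes\Theta_q\big\rangle,$$

where $\xi$ is standard Gaussian and $\mathrm{He}_{2q}$ is the Hermite tensor. Every symmetric tensor $\tau$ satisfies $\mathbb E\langle\tau,\mathrm{He}_{2q}(\xi)\rangle^2=(2q)!\,\|\tau\|^2$. By Cauchy–Schwarz, $\|\mathbb E[\varphi\,\mathrm{He}_{2q}]\|\le\sqrt{(2q)!}$. Composing each argument with $\mathbf h\mapsto\Theta$ proves (10).

Next, $SO(N)$ with the Frobenius metric has Ricci curvature $(N-2)/4$, so its Haar measure satisfies the Poincaré inequality with constant $4/(N-2)$ [19, Sec. 4.4 and App. F]. Reflection in the last coordinate fixes $\mathbf A(t)$. Hence $\mathbf a=U\mathbf A(t)U^\top$ has the same law under $SO(N)$ as under $O(N)$. The derivative of $U\mapsto\mathbf a$ has norm at most $2\sqrt2\,\theta$. Every smooth function $g$ therefore satisfies

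$$\operatorname{Var}g(\mathbf a)\le\rho\,\mathbb E\|\nabla g(\mathbf a)\|^2,\qquad\rho=64\theta^2/N. \tag{11}$$

Fix $t$. Choose a polynomial $p$ of degree less than $q$ such that $\mathbb E\nabla^j(f-p)(\mathbf a)=0$ for $1\le j<q$. This is done by selecting its homogeneous parts in decreasing order of degree. Applying (11) entrywise $q-1$ times, and then (10), gives

$$\mathbb E\|\nabla(f-p)(\mathbf a)\|^2\le\rho^{q-1}(2q)!\,n^q.$$

The map $\mathbf A\mapsto\mathbb E\,p(U\mathbf AU^\top)$ is an $O(N)$-invariant polynomial of degree less than $q$. The invariants of symmetric matrices under simultaneous orthogonal conjugation are generated by traces of words [20]. By homogeneity, only words of length less than $q$ occur, so this map is constant along the path. Consequently,

$$\Big|\frac{d}{dt}\mathbb E f(\mathbf a)\Big|=\big|\mathbb E\langle\nabla(f-p)(\mathbf a),U\mathbf A'(t)U^\top\rangle\big|\le\|\mathbf A'(t)\|\,\rho^{(q-1)/2}(2q)^qn^{q/2}.$$

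Integrating over $t$ proves the lemma. ∎

Our paths are built from three $4\times4$ matrices. With $\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, let

$$F=\sigma_z\otimes I,\qquad H_0=I\otimes\sigma_z,\qquad H_1=\sigma_x\otimes\sigma_x.$$

They are symmetric, traceless, and mutually orthogonal, and each squares to $I$. The matrices $F$ and $H_0$ commute, while $H_1$ anticommutes with both.

**Lemma 2.** *If $\mathbf A$ is a direct sum of a commuting symmetric pair and pairs $b_j(F,H_1)$ with $b_j\ge0$, then the covariances (9) satisfy $d(\mathbf C)^2=\sum_jb_j^2$.*

*Proof.* Deleting the blocks $b_jH_1$ shows that $d(\mathbf A)^2\le4\sum_jb_j^2$. For the converse, note that $(z_1F+z_2H_1)^2=\|z\|^2I$ for $z\in\mathbb R^2$. Hence

$$(b_jF-z_1I)^2+(b_jH_1-z_2I)^2\succeq(2b_j^2-2b_j\|z\|+\|z\|^2)I\succeq b_j^2I.$$

Thus $\sum_k(A_k-z_kI)^2\succeq B:=0\oplus\bigoplus_jb_j^2I_4$ for every $z$. A commuting pair $\mathbf D$ with eigenbasis $(u_i)$ and joint eigenvalues $(z_i)$ then satisfies

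$$\|\mathbf A-\mathbf D\|^2=\sum_{i,k}\|(A_k-z_{ik}I)u_i\|^2\ge\operatorname{tr}B=4\sum_jb_j^2.\qquad∎$$

To finish the proof of the theorem, let $M=\lfloor(N-1)/4\rfloor\ge N/8$ and $\theta^2=\epsilon^2/M\le1/4$. For $0\le t\le\pi/2$, let $\mathbf A(t)$ be the direct sum of $M$ copies of

$$\theta\,(F,\ \cos t\,H_0+\sin t\,H_1),$$

padded with zeros. By Lemma 2, the misfit $d(\mathbf C)$ is $0$ at the start and $\epsilon$ at the end.

In each block, the two matrices are traceless, orthogonal, and square to $\theta^2I$. A word of length three has two equal cyclically adjacent letters, so its trace is zero. Lemma 1 therefore applies with $q=4$ and $\mathcal L\le\frac\pi2\theta\sqrt N$. It bounds the total variation distance by a constant times $n^2\theta^4/N\le64\,n^2\epsilon^4/N^3$. A valid test forces this distance to be at least $1/3$, which proves the theorem. ∎

For fixed $K$, Theorems 1 and 2 differ by the factor $\Lambda\le1+\ln N$. They agree up to logarithms throughout the regime $K=o(\log N)$ considered in [1]. If $K$ is fixed and $\epsilon^2=\alpha N$ for a fixed $\alpha\le1/32$, then $\Lambda$ is bounded and $n^*(0,\epsilon)\asymp\sqrt N$.

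Both theorems extend to combinatorial Laplacians, for $N\ge6$ and with different constants. Let $u=\mathbf 1/\sqrt N$, and let the columns of $Q$ be an orthonormal basis of $u^\perp$. Every orthonormal basis containing $u$ diagonalizes a Laplacian with positive weights and simple spectrum, obtained by slightly perturbing the nonzero eigenvalues of $NI-\mathbf 1\mathbf 1^\top$. The squared misfit of the Laplacian model is therefore

$$2\sum_k\|Q^\top C_ku\|^2+d(Q^\top\mathbf CQ)^2.$$

Sample covariances estimate the vectors in the first term with total mean squared error at most $K(N+1)/n$. The second term is our problem in dimension $N-1$.

## V. Robust testing and sample complexity

Real graphs are more likely to be close than identical, so we now allow $\epsilon_0>0$. Define

$$n_1=N^{3/2}/\epsilon^2,\qquad n_2=N^2\epsilon_0^2/\epsilon^4.$$

**Theorem 3.** *Let $N\ge5$, $K\ge2$, $0<\epsilon^2\le\sqrt N/32$, and $0\le\epsilon_0\le\epsilon/2$. Then*

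$$\frac{c\,(n_1+n_2)}{\ln^7N}\ \le\ n^*(\epsilon_0,\epsilon)\ \le\ c_K\,(n_1+n_2)\ln^5(N/\epsilon).$$

*Proof.* We start with the upper bound. Take $m=\lceil\beta(n_1+n_2)\ln^5(N/\epsilon)\rceil$, where $\beta\ge3$ will depend only on $K$. Using the first batch, search for a commuting symmetric tuple $\mathbf P$ and a symmetric tuple $\mathbf R$ with

$$0\preceq P_k\preceq I,\qquad\|\mathbf R\|\le\epsilon_0,\qquad32\sum_k\|\tilde C_k-P_k-R_k\|_{\rm op}^2\le\lambda. \tag{12}$$

If there is no solution, reject. Otherwise take the lexicographically first point of this compact set and compute (4).

Assume (3). If $d(\mathbf C)\le\epsilon_0$, then a nearest commuting tuple $\mathbf P$, together with $\mathbf R=\mathbf C-\mathbf P$, satisfies (12). Under either hypothesis, every solution of (12) satisfies (5) by the triangle inequality. Because the reference now commutes, we can compare $G$ and $d$ in both directions.

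**Claim 3.** *Suppose that (5) holds, that $\mathbf P$ commutes, and that $0\preceq P_k\preceq I$. With $\ell=2+\max\{0,\ln(1/\lambda)\}$,*

$$G\le c_K\,\ell\,d(\mathbf A)^2,\qquad d(\mathbf A)^2\le c_K\,\ell\ln N\sqrt{N\lambda G}.$$

If $d(\mathbf C)\le\epsilon_0$, then $d(\mathbf A)\le2\epsilon_0$ and $G\le G_0:=4c_K\ell\epsilon_0^2$. If $d(\mathbf C)\ge\epsilon$, then $d(\mathbf A)\ge\epsilon/2$ and

$$G\ge G_1:=\frac{\epsilon^4}{16c_K^2\,\ell^2N\lambda\ln^2N}.$$

Reject when $T\ge\frac32G_0+8\nu$. By Claim 1, the total error probability is at most $1/12+1/4$ provided that $G_1\ge3G_0+32\nu$. Substituting $\lambda$ and $\nu$, it suffices that

$$m\ge c_K'\big(n_1\,\ell\ln N+n_2\,\ell^3\ln^2N\big).$$

We have $\ln N\le\frac43\ln(N/\epsilon)$. Also $n_1+n_2\le2N^2/\epsilon^2$, so $\ell\le c'\ln\beta\,\ln(N/\epsilon)$. The condition therefore holds for large enough $\beta$.

For the lower bound, we construct a path on which many small anticommuting blocks grow while a few large blocks move to conceal them. The following claim supplies the amplitudes.

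**Claim 4.** *Let $L\ge2$ and $M\ge1$ be integers, and let $t_*=1/(4L^2\sqrt M)$. There are smooth functions $s_1,\dots,s_L:[0,t_*]\to(0,1)$ such that:*

*a) $\sum_is_i(t)=L/2$;*

*b) $\sum_is_i(t)^j+Mt^j$ is constant for each $2\le j\le L$;*

*c) each $\sqrt{s_i}$ has total variation at most $L$.*

Let $L=\lceil\ln N\rceil$. If $n_2\le200L^7n_1$, the bound follows from Theorem 2, since $n^*(\epsilon_0,\epsilon)\ge n^*(0,\epsilon)$. Otherwise $\kappa:=\epsilon/\epsilon_0$ satisfies $\kappa^2<\sqrt N/(200L^7)$. Put

$$M=\lceil4L^6\kappa^4\rceil,\qquad r=\Big\lfloor\frac{N-1}{8(M+L)}\Big\rfloor,\qquad\theta^2=\frac{2\epsilon_0^2}{rL}.$$

Then $8(M+L)\le40L^6\kappa^4\le N-1$, so $r\ge N/(100L^6\kappa^4)$. Since $n_1\ge N$, it follows that

$$\theta^2\le200L^5N/n_2\le1/4. \tag{13}$$

Let $\Sigma(t)$ be the multiset consisting of $s_1(t),\dots,s_L(t)$ and $M$ copies of $t$. Let $\mathbf A(t)$ be the direct sum of $r$ copies of

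$$\bigoplus_{s\in\Sigma(t)}\theta\sqrt s\,(F,H_1)\ \oplus\bigoplus_{s\in\Sigma(t_*-t)}\theta\sqrt s\,(F,H_0),$$

padded with zeros. The substitution $t=t_*\sin^2\tau$ makes this path smooth. It has at most $N/4$ blocks, so by c) its length is at most $\theta NL$.

Lemma 2 and a) give $d(\mathbf C)^2=r\theta^2(L/2+Mt)$. This equals $\epsilon_0^2$ at $t=0$. At $t=t_*$ it is at least $\epsilon_0^2\sqrt M/(2L^3)\ge\epsilon^2$.

We next check the traces of words.

- A word of odd length reduces in each block to a multiple of one of its letters, so it has trace zero.
- A word of length two has the same trace on $(F,H_0)$ as on $(F,H_1)$. Its total trace is constant because the elements of $\Sigma(t)$ and $\Sigma(t_*-t)$ sum to $L+Mt_*$.
- A word of length $2j$, with $2\le j\le L$, has constant trace on each of the two sums by b).

Lemma 1 therefore applies with $q=2L+2$. If $256q^2n\theta^2/N\le e^{-3}$, the total variation distance is at most $LN^{3/2}N^{-3}/8<1/3$. A valid test thus needs $n\ge c'N/(L^2\theta^2)$. By (13), this is at least a constant times $n_2/L^7$. Since $n_2\ge n_1$ in the present case, the proof is complete. ∎

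The terms $n_1$ and $n_2$ coincide at $\epsilon_0=\epsilon N^{-1/4}$. Below this level, tolerance is free up to logarithms. Above it, the cost grows quadratically in $\epsilon_0$. When $\epsilon_0$ is any fixed fraction of $\epsilon$, the cost is within logarithmic factors of that of estimating the covariances.

## VI. Conclusions

Deciding whether a fixed number of stationary processes share a graph takes about $N^{3/2}/\epsilon^2$ signals per process. A weighted commutator attains this rate in polynomial time, up to one logarithmic factor. Accepting a misfit $\epsilon_0$ adds about $N^2\epsilon_0^2/\epsilon^4$ signals.

Three matters are not settled here. Our bounds leave logarithmic gaps and do not determine the dependence on $K$. The robust test requires the nonconvex search (12), for which we give no efficient algorithm. Finally, the lower bounds allow dense graphs and do not apply under a sparsity assumption.

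## Appendix: Proofs of Claims 1–4

### A. Proof of Claim 1

Let $\mathbf E=\hat{\mathbf C}'-\mathbf C$. Its components are independent and centered. The Gaussian fourth-moment formula gives, for every matrix $Z$,

$$\operatorname{Var}\langle Z,E_k\rangle\le\frac2m\|Z\|^2,\qquad\mathbb EE_k^2=\frac{C_k^2+(\operatorname{tr}C_k)C_k}m\preceq\frac{2N}mI. \tag{14}$$

By (1), $\mathcal W^{1/2}\Gamma(\hat{\mathbf C}'-\mathbf R)=g+\xi_1+\xi_2$, where

$$g=\mathcal W^{1/2}\Gamma(\mathbf A),\qquad\xi_1=\mathcal W^{1/2}\mathcal J_{\mathbf A}\mathbf E,\qquad\xi_2=\mathcal W^{1/2}\Gamma(\mathbf E).$$

The matrices $E_j$ and $[E_k,E_l]$, $k<l$, are centered and pairwise uncorrelated. Indeed, in a product of entries of two different ones, some $E_i$ occurs exactly once.

By (6) and (14), the covariance of $\xi_1$ has operator norm at most $8/m$. Its rank is at most $KN^2$.

For skew-symmetric $Z$ we have $\langle Z,[E_k,E_l]\rangle=2\langle E_kZ,E_l\rangle$. Conditioning on $E_k$ and using (14) bounds its variance by $16N\|Z\|^2/m^2$. The covariance of $\xi_2$ thus has operator norm at most $16N/(\lambda m^2)\le1/(Km)$. Its rank is at most $K^2N^2$.

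Hence the covariance $\Xi$ of $\xi_1+\xi_2$ has Frobenius norm at most $8\sqrt KN/m+N/m\le\nu$. Independence of the last two batches gives

$$\mathbb ET=G,\qquad\operatorname{Var}T=2\langle g,\Xi g\rangle+\|\Xi\|^2\le2\nu G+\nu^2\le\tfrac14(G/2+8\nu)^2.$$

Chebyshev's inequality completes the proof. ∎

### B. Proof of Claim 2

We build an overcomplete family of approximate joint eigenvectors and extract an orthonormal basis with the sequential sampler of [16]. The telescoping estimate below is of the type used for quantum union bounds [17]. We may assume $\Gamma(\mathbf A)\ne0$.

For $s>0$, let $\phi(t)=(2\pi s^2)^{-1/4}e^{-t^2/(4s^2)}$ and $\Phi_k(t)=\phi(A_k-tI)$. The integrals of $\Phi_k(t)^2$ against $1$, $t$, and $t^2$ are $I$, $A_k$, and $A_k^2+s^2I$.

Define $\mathcal E_kZ=\int\Phi_k(t)Z\Phi_k(t)\,dt$. In an eigenbasis of $A_k$ with eigenvalues $a_i$, this map multiplies entry $(i,j)$ by $e^{-(a_i-a_j)^2/(8s^2)}$. It therefore fixes $I$, preserves traces, and satisfies

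$$0\preceq\mathcal E_k\preceq I,\qquad\langle Z,(I-\mathcal E_k)Z\rangle\le\|[A_k,Z]\|^2/(8s^2). \tag{15}$$

For $(z,i)\in\mathbb R^K\times\{1,\dots,N\}$, put $\psi=\Phi_1(z_1)\cdots\Phi_K(z_K)e_i$. Below, integrals are over $z$ and include the sum over $i$. Integrating from $z_K$ down to $z_1$ gives

$$\int\psi\psi^\top=I,\qquad B_k:=\int z_k\psi\psi^\top=\mathcal E_1\cdots\mathcal E_{k-1}A_k,\qquad\int z_k^2\|\psi\|^2=\|A_k\|^2+Ns^2.$$

Fix $k$. Put $y_k=A_k$ and $y_l=\mathcal E_ly_{l+1}$ for $l<k$, so that $y_1=B_k$. Let

$$a=\sum_{l<k}\langle A_k,(I-\mathcal E_l)A_k\rangle,\qquad b=\langle A_k,A_k-B_k\rangle=\sum_{l<k}\langle A_k,(I-\mathcal E_l)y_{l+1}\rangle.$$

Cauchy–Schwarz and $I-\mathcal E_l\preceq I-\mathcal E_l^2$ give

$$b^2\le a\sum_{l<k}\big(\|y_{l+1}\|^2-\|y_l\|^2\big)=a\big(\|A_k\|^2-\|B_k\|^2\big)\le2ab.$$

Thus $b\le2a$. For an orthogonal projector $\Pi$, define

$$v(\Pi)=\int\|z\|^2\|\Pi\psi\|^2-\sum_k\|\Pi B_k\Pi\|^2.$$

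Using (15) and choosing $s$ optimally, we get

$$v(I)+\|\mathbf A-\mathbf B\|^2=KNs^2+2\langle\mathbf A,\mathbf A-\mathbf B\rangle\le KNs^2+\frac{\|\Gamma(\mathbf A)\|^2}{2s^2}=\sqrt{2KN}\,\|\Gamma(\mathbf A)\|. \tag{16}$$

We now extract the basis. Start from $\Pi_N=I$. Given $\Pi_j$ of rank $j$, draw $(z,i)$ with density $\|\Pi_j\psi\|^2/j$, and set

$$u_j=\Pi_j\psi/\|\Pi_j\psi\|,\qquad\Pi_{j-1}=\Pi_j-u_ju_j^\top.$$

Condition on $\Pi_j$, and write $u=u_j$ and $\bar B_k=\Pi_jB_k\Pi_j$. Then $\mathbb E\,uu^\top=\Pi_j/j$ and $\mathbb E\,z_kuu^\top=\bar B_k/j$. Hence

$$\mathbb E\|\bar B_ku\|^2=\mathbb E\,z_ku^\top\bar B_ku=\|\bar B_k\|^2/j.$$

The first term of $v(\Pi_j)$ equals $j\,\mathbb E\|z\|^2$. Since $\Pi_{j-1}u=0$, it follows that

$$\mathbb E\sum_k\|\Pi_{j-1}B_ku\|^2\le\mathbb E\sum_k\|(\bar B_k-z_kI)u\|^2=v(\Pi_j)/j. \tag{17}$$

The first term of $v$ is linear in the projector, so its expected decrease is $\mathbb E\|z\|^2$. For the second term,

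$$\|\Pi_{j-1}B_k\Pi_{j-1}\|^2=\|\bar B_k\|^2-2\|\bar B_ku\|^2+(u^\top\bar B_ku)^2.$$

Combining these identities yields

$$\mathbb E\,v(\Pi_{j-1})=v(\Pi_j)-\sum_k\mathbb E(z_k-u^\top\bar B_ku)^2\le v(\Pi_j). \tag{18}$$

In the orthonormal basis $u_1,\dots,u_N$, let $\mathcal O$ retain the entries $(i,j)$ with $i\ne j$ and $\max\{i,j\}>r$. By (17) and (18),

$$\mathbb E\|\mathcal O\mathbf B\|^2\le2v(I)\sum_{j=r+1}^N\frac1j\le2v(I)\ln\frac Nr.$$

Fix a realization satisfying this bound. Since $\|\mathcal O\mathbf A\|\le\|\mathbf A-\mathbf B\|+\|\mathcal O\mathbf B\|$, Cauchy–Schwarz and (16) give

$$\|\mathcal O\mathbf A\|^2\le\Big(1+2\ln\frac Nr\Big)\sqrt{2KN}\,\|\Gamma(\mathbf A)\|.$$

The other off-diagonal entries lie in an $r\times r$ block. There are none if $r=1$. If $r\ge2$, their squares sum to at most $r\sum_k\|A_k\|_{\rm op}^2$, and $r\le2(r-1)$. ∎

### C. Proof of Claim 3

We first bound the tuples in (7) in operator norm. Write

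$$\mathcal J=\mathcal J_{\mathbf P},\qquad\partial_k=[P_k,\cdot],\qquad\Delta=\sum_k\partial_k^2,\qquad\mathcal H=(\lambda I+\Delta)^{-1},$$

with $\Delta$ and $\mathcal H$ acting on tuples componentwise.

Work in a joint eigenbasis of $\mathbf P$, with joint eigenvalues $z_i\in\mathbb R^K$. On the $(i,j)$ entries, with $w=z_i-z_j$, the map $\partial_k$ multiplies by $w_k$, and $\mathcal J$ sends $x$ to $(w_kx_l-w_lx_k)_{k<l}$. Thus $\mathcal J^*\mathcal J$ acts as $\|w\|^2I-ww^\top$, and $\mathcal J\mathcal J^*\mathcal J=\Delta\mathcal J$. It follows that

$$\mathcal W\mathcal J=\mathcal H\mathcal J,\qquad\mathcal J^*\mathcal W=\mathcal H\mathcal J^*,\qquad\lambda\mathcal W=I-\mathcal H\mathcal J\mathcal J^*.$$

Let $\mathbf B=\mathbf A-\mathbf P$. By (5), $|\mathbf B|_\infty\le\sqrt\lambda$ and $|\Gamma(\mathbf B)|_\infty\le2\lambda$. Since $\Gamma(\mathbf A)=\mathcal J\mathbf B+\Gamma(\mathbf B)$,

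$$\mathbf Y=\mathcal H\mathcal J\mathbf B+\lambda^{-1}(I-\mathcal H\mathcal J\mathcal J^*)\Gamma(\mathbf B),\qquad\mathbf X=-\mathcal H\mathcal J^*\mathcal J\mathbf B-\mathcal H\mathcal J^*\Gamma(\mathbf B). \tag{19}$$

Let $g\in\mathbb R^K$ be standard Gaussian, and let $V=\exp(\mathrm i\sqrt{2t}\sum_kg_kP_k)$, which is unitary. Comparing entries shows that

$$e^{-t\Delta}Z=\mathbb E\,VZV^*,\qquad\partial_ke^{-t\Delta}Z=(\mathrm i\sqrt{2t})^{-1}\,\mathbb E\,g_kVZV^*.$$

Regard these maps as acting on matrices equipped with the operator norm. The map $\partial_k=[P_k-I/2,\cdot]$ has norm at most $1$. Hence $\partial_ke^{-t\Delta}$ has norm at most $\min\{1,(2t)^{-1/2}\}$. Splitting $t$ in halves, $\partial_k\partial_le^{-t\Delta}$ has norm at most $\min\{1,1/t\}$.

Integrating against $e^{-\lambda t}dt$ bounds the norms of $\partial_k\mathcal H$ and $\partial_k\partial_l\mathcal H$ by $2/\sqrt\lambda$ and $\ell$, respectively. The components of $\mathcal J$ and $\mathcal J^*$ are signed sums of the $\partial_k$, so (19) gives

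$$|\mathbf Y|_\infty\le c_K\ell,\qquad|\mathbf X|_\infty\le c_K\ell\sqrt\lambda. \tag{20}$$

For the first inequality of the claim, choose $\mathbf Z$ with $\|\mathbf Z\|=d(\mathbf A)$ and $\Gamma(\mathbf A-\mathbf Z)=0$. By (1), $\Gamma(\mathbf A)=\mathcal J_{\mathbf A}\mathbf Z-\Gamma(\mathbf Z)$. Pair this identity with $\mathbf Y$. Using (6), (20), and $|\langle Y,[Z_k,Z_l]\rangle|\le2\|Y\|_{\rm op}\|Z_k\|\|Z_l\|$, we obtain

$$G\le2\sqrt G\,d(\mathbf A)+c_K'\ell\,d(\mathbf A)^2\le G/2+(2+c_K'\ell)\,d(\mathbf A)^2.$$

For the second inequality, (1), (2), (8), and (20) give

$$\|\Gamma(\mathbf A+\mathbf X)\|\le c_K'\ell\sqrt{\lambda G},\qquad\|\mathbf X\|^2\le\sqrt{KN}\,|\mathbf X|_\infty\sqrt G\le c_K'\ell\sqrt{N\lambda G}.$$

Insert these in $d(\mathbf A)^2\le2\|\mathbf X\|^2+2d(\mathbf A+\mathbf X)^2$ and apply Claim 2 with $r=1$. ∎

### D. Proof of Claim 4

Equip the polynomials of degree at most $L$ with the supremum norm on $[0,1]$, and let $(\mathcal Sp)(s)=(p(s)-p(0))/s$. Markov's polynomial inequality states that $\|p'\|_\infty\le2L^2\|p\|_\infty$. Hence $\mathcal S$ has norm at most $2L^2$.

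Let $p_0(s)=T_L(2s-1)$, where $T_L$ is the Chebyshev polynomial, and set

$$p_t=\exp\Big(M\sum_{j=2}^L\frac{t^j\mathcal S^j}j\Big)p_0.$$

For $t\le t_*$ we have $x:=2L^2t\le1/(2\sqrt M)$. The exponent has norm at most $M\sum_{j\ge2}x^j/j\le Mx^2\le1/4$. Therefore $\|p_t-p_0\|_\infty\le e^{1/4}-1<1$.

The polynomial $p_0$ alternates between $\pm1$ at $L+1$ points of $[0,1]$. So $p_t$ has $L$ simple roots $s_i(t)\in(0,1)$, and they depend smoothly on $t$.

The reversal $p\mapsto y^Lp(1/y)$ turns $\mathcal S$ into multiplication by $y$ modulo $y^{L+1}$. As $p_t$ and $p_0$ have the same leading coefficient,

$$\prod_i\big(1-s_i(t)y\big)\equiv\exp\Big(M\sum_{j=2}^L\frac{t^jy^j}j\Big)\prod_i\big(1-s_i(0)y\big)\pmod{y^{L+1}}.$$

Taking logarithms and comparing coefficients proves b) and shows that $\sum_is_i(t)$ is constant. The roots of $p_0$ are symmetric about $1/2$, which gives a).

Finally, $\mathcal S^{L+1}=0$, so $p_t(s)$ has degree at most $L$ in $t$. Each value $s$ that is not a root of $p_0$ is therefore attained by $s_i$ at most $L$ times. The total variation of $\sqrt{s_i}$ is the integral, over levels in $(0,1)$, of the number of times each level is attained. This proves c). ∎
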